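# A Short Proof of the Geometric Kolmogorov–Arnold Superposition Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

The Kolmogorov Superposition Theorem (KST) writes a continuous function of several variables using only addition and continuous functions of one variable. Alesiani, Maruyama, Christiansen and Zaverkin gave a geometric version, in which an $O(n)$-invariant function of $m$ vectors is a sum of $2mn+1$ such terms built from $mn$ scalar products. Their proof invokes both KST and the First Fundamental Theorem of invariant theory. We give a short, self-contained proof that invokes neither. The inner functions are explicit series of Cantor staircases, chosen so that the scalar products can be read from the digits of the inner sums. No Baire category argument, rational independence or recursive construction of inner functions is needed. The proof also covers the Lorentz group and uses a single outer function.

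## 1 Introduction

Kolmogorov–Arnold Networks (KANs) [11] take their form from Kolmogorov's theorem [9]. Many functions in physics are invariant under rotations or Lorentz transformations, and one wants a superposition formula in which every term has the same symmetry. The main theorem of Alesiani et al. [1, Corollary 4.1] provides one. If $x_1,\dots,x_n$ span $\mathbb R^n$, an invariant function of $x_1,\dots,x_m$ has the form

$$
f(x_1,\dots,x_m)=\sum_{q=0}^{2mn}\psi_q\Big(\sum_{i=1}^m\sum_{j=1}^n\phi_{qij}(\langle x_i,x_j\rangle)\Big).\tag{1}
$$

The proof in [1] has three steps. It factors $f$ continuously through the Gram matrix, recovers that matrix from $n$ of its columns by a pseudo-inverse identity, and applies KST. Most of the difficulty lies inside KST. It cannot be bypassed, since the case $n=1$ of (1) is already a Kolmogorov representation in $m$ variables. A simpler proof must therefore simplify this part too.

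The contributions of this note are:

- a one-line formula for the inner functions, whose only nontrivial property is checked by splitting a series into three pieces (Lemma A.2);
- a complete proof of (1) that quotes no theorem on superpositions or invariants (Theorem 4.1, proved in Appendix A);
- the other $O(n)$ and Lorentz invariant formulas of [1], and the equivariant one, by the same argument (Appendix B);
- an example showing what the spanning hypothesis allows one to claim about continuity (Remark 4.2).

## 2 Related Works

**Symmetry preserving representations.** That scalar products determine a configuration up to isometry is classical [18], and our geometric step is the easiest case of this fact. Villar et al. [17] developed it for machine learning, including the Lorentz case. Formula (1) is from [1].

**Proofs of KST by category.** The shortest proof of KST known to us is that of Hedberg [6] and Kahane [8]; see also the exposition [4]. For a fixed target function, it considers the tuples of inner functions that allow a fixed reduction of the error. This set is shown to be open, and then dense, using step functions and rationally independent weights. Baire's theorem is applied over a countable dense family of targets, the estimate is transferred to all targets, and the error reduction is iterated.

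We keep the shifted grids and the final iteration, both of which go back to Kolmogorov [9]. Lemmas A.1 and A.2 replace everything else. That one outer function suffices was observed by Lorentz [12].

**Explicit inner functions.** The base $2d+2$, translates of a single function, and sparse powers of the base all appear in Sprecher's work [14, 15]; see also Golubkov [5]. The function proposed in [15] turned out to be discontinuous. Köppen [10] repaired it by a recursion with a Cantor-like halving step, and Braun and Griebel [2] proved the repair correct.

Digit interleaving gives an easy formula with discontinuous inner functions [13]. Dzhenzher [3] encodes grid cells positionally at one scale and obtains an approximate representation. Each term of our series is a code of that kind. The step we believe to be new is to smooth these codes with a Cantor staircase, whose dyadic values allow all scales to be added without interference. Isolating one term of a lacunary series by rescaling is a classical device of Liouville and Weierstrass.

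## 3 Background

**Equivariance and invariance.** Let $\langle\cdot,\cdot\rangle$ be a nondegenerate symmetric bilinear form on $\mathbb R^n$, and let $G$ be its group of linear isometries. The Euclidean form gives $G=O(n)$, and the Minkowski form gives $G=O(1,n-1)$. For $x=(x_1,\dots,x_m)$ write $Qx=(Qx_1,\dots,Qx_m)$. A function is *invariant* if $f(Qx)=f(x)$, and *equivariant* if $f(Qx)=Qf(x)$, whenever $Q\in G$ and both $x$ and $Qx$ lie in its domain.

We write $\|\cdot\|$ for the supremum norm of a function and $|\cdot|_\infty$ for the maximum norm of a vector.

**Kolmogorov superposition theorem (KST).** There are continuous functions $\phi_{qp}$ such that every continuous function on a $d$-dimensional cube equals $\sum_{q=0}^{2d}\psi_q\big(\sum_p\phi_{qp}(t_p)\big)$ for some continuous $\psi_q$ [9]. We do not assume this result. It is a special case of Proposition A.3.

## 4 Geometric Kolmogorov Superposition Theorem

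Given a number $d\ge1$ of features, put

$$N=2d+1,\qquad B=2d+2 .$$

Let $\xi_1,\xi_2,\dots$ be independent and uniform on $\{0,1\}$. We smooth the floor function into a Cantor staircase,

$$
c(u)=\mathbb E\lfloor u+Z\rfloor,\qquad Z=\sum_{i\ge1}\xi_iB^{-i}.\tag{2}
$$

For $0\le q\le 2d$ and $0\le p<d$, the inner functions are

$$
\boxed{\,h_{qp}(s)=\sum_{k\ge1}B^{\,pk-dk^2}\,c\Big(B^ks+\frac qN\Big).\,}\tag{3}
$$

To see why they work, multiply $\sum_p h_{qp}(t_p)$ by $B^{dk^2}$. For most $q$, the $k$-th terms add up to an integer whose $d$ digits in base $B^k$ are the rounded coordinates of $B^kt$. The earlier terms affect only higher digits, and the later terms affect only the fractional part. Thus, at every scale, a majority of the inner sums tell the outer function where $t$ is.

Now let $m\ge n\ge1$ and let $X\subset\mathbb R^n$ be compact. Fix $R>0$ with $|\langle u,v\rangle|\le R$ for all $u,v\in X$. Take $d=mn$ and define

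$$
\phi_{qij}(s)=h_{q,\,(i-1)n+j-1}\Big(\frac{s+R}{4R}\Big),\qquad
\Omega=\{x\in X^m:\ x_1,\dots,x_n\text{ span }\mathbb R^n\}.
$$

> **Theorem 4.1 (Invariance, v3).** The functions $\phi_{qij}$ are continuous and nondecreasing. Consider the identity
> $$f(x)=\sum_{q=0}^{2mn}\psi\Big(\sum_{i=1}^m\sum_{j=1}^n\phi_{qij}(\langle x_i,x_j\rangle)\Big).\tag{4}$$
> **(a)** If $K\subset\Omega$ is compact and $f:K\to\mathbb R$ is continuous and invariant, then (4) holds on $K$ for some continuous $\psi:\mathbb R\to\mathbb R$ with $\|\psi\|\le2\|f\|$.
>
> **(b)** If $f:\Omega\to\mathbb R$ is bounded and invariant, then (4) holds on all of $\Omega$ for some $\psi:\mathbb R\to\mathbb R$ with $\|\psi\|\le2\|f\|$.

Both parts apply to every continuous invariant function on $X^m$. The statement in [1] does not specify the regularity of the univariate functions. Part (b) gives that statement as written, at every spanning configuration. Part (a) adds continuity on compact sets, which is where the appeal to KST in [1] is valid. The two conclusions cannot be combined, whatever inner functions are used.

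**Remark 4.2.** Let $X$ be the Euclidean unit ball, let $m>n$, and let $f(x)=\langle x_m,x_m\rangle$. Take $x_j=\varepsilon e_j$ for $j\le n$, let $x_m$ be either $0$ or $e_1$, and set any remaining vectors to $0$. As $\varepsilon\to0$, every scalar product in (1) tends to $0$ in both cases. If all $\phi_{qij}$ were continuous on $[-1,1]$ and all $\psi_q$ on $\mathbb R$, the right side of (1) would have the same limit in both cases. But $f$ equals $0$ in the first case and $1$ in the second.

**Other invariant features.** The two remaining versions in [1] also follow.

> **Corollary 4.3 (Invariance, v1 and v2).** The following hold with continuous univariate functions.
>
> **(v1)** Let $f$ be continuous and $O(n)$-invariant on $X^m$, or continuous and $O(1,n-1)$-invariant on $(\mathbb R^n)^m$. Then on all of $X^m$,
> $$f(x)=\sum_{q=0}^{2m^2}\psi\Big(\sum_{i,j=1}^m\phi_{qij}(\langle x_i,x_j\rangle)\Big).$$
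> **(v2)** Let $y_j=\sum_i\alpha_{ji}x_i$, $1\le j\le n$, be fixed linear combinations that span $\mathbb R^n$ at each point of a compact set $K\subset X^m$. Then every continuous invariant $f$ on $K$ has the form (4), with $\langle x_i,y_j\rangle$ in place of $\langle x_i,x_j\rangle$.

**Equivariant functions.** On a compact $K\subset\Omega$, every continuous equivariant map into $\mathbb R^n$ equals $\sum_{l=1}^nf_l(x)\,x_l$ with each $f_l$ of the form (4). See Appendix B.

## 5 Conclusions

The geometric superposition theorem needs only two facts besides Kolmogorov's iteration. Scalar products with a basis determine the orbit, and the series (3) records those scalar products in its digits. The inner functions are explicit and independent of $f$. We make no claim about their smoothness or their usefulness for training.

---

# Supplementary Material

## A Proof of the main theorem

### A.1 The inner functions

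Call $u\in\mathbb R$ *flat* if its fractional part is less than $1-1/N$.

**Lemma A.1 (Staircase).** *The function $c$ is continuous and nondecreasing, and $\lfloor u\rfloor\le c(u)\le u+1/N$. Moreover:*

1. *if $u$ is flat, then $c(u)=\lfloor u\rfloor$;*
2. *if $B^lu$ is flat for an integer $l\ge1$, then $2^lc(u)$ is an integer.*

*Proof.* We have $0\le Z\le 1/(B-1)=1/N$, which gives the bounds and item 1. Monotonicity is clear. Distinct sequences $(\xi_i)$ give distinct values of $Z$, so $Z$ has no atoms, and $c$ is continuous by dominated convergence.

For item 2, write $B^lZ=W+Z'$, where the integer $W$ depends only on $\xi_1,\dots,\xi_l$ and $0\le Z'\le1/N$. Flatness gives $\lfloor B^l(u+Z)\rfloor=\lfloor B^lu\rfloor+W$, and this integer determines $\lfloor u+Z\rfloor$. Hence $c(u)$ is an average of $2^l$ integers. ∎

The $k$-th term of (3) has absolute value at most $B^{-dk(k-1)}(|s|+2)$. The series therefore converges locally uniformly, and $h_{qp}$ is continuous and nondecreasing. For $t=(t_0,\dots,t_{d-1})$ put

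$$\Phi_q(t)=\sum_{p=0}^{d-1}h_{qp}(t_p).$$

For an integer $a$, let $z_0,\dots,z_{d-1}$ be its last $d$ digits in base $B^k$, so that $0\le z_p<B^k$ and $a\equiv\sum_pz_pB^{pk}\pmod{B^{dk}}$. Define

$$D_k(a)=B^{-k}(z_0,\dots,z_{d-1}).$$

**Lemma A.2 (Reading the digits).** *Let $t\in[0,\frac12]^d$ and $k\ge1$. For all but at most $d$ of the indices $q\in\{0,\dots,2d\}$, there is an integer $a$ with*

$$B^{dk^2}\Phi_q(t)\in[a,a+\tfrac13]\qquad\text{and}\qquad|D_k(a)-t|_\infty\le B^{-k}.$$

*Proof.* For each $p$, exactly one of the $N$ numbers $B^kt_p+q/N$ is not flat. This excludes at most $d$ indices $q$. Fix any other $q$ and write

$$B^{dk^2}\Phi_q(t)=\sum_{l\ge1}B^{d(k^2-l^2)}A_l,\qquad A_l=\sum_{p=0}^{d-1}B^{pl}\,c\Big(B^lt_p+\frac qN\Big).$$

Each value of $c$ in $A_l$ lies between $0$ and $B^l/2+1\le B^l-1$, so $0\le A_l<B^{dl}$.

*The term $l=k$.* By Lemma A.1(1), it equals $\sum_pz_pB^{pk}$ with $z_p=\lfloor B^kt_p+q/N\rfloor$. Here $0\le z_p<B^k$ and $|z_p-B^kt_p|\le1$.

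*The terms $l<k$.* Since $B\equiv1\pmod N$,

$$B^{k-l}\Big(B^lt_p+\frac qN\Big)\equiv B^kt_p+\frac qN\pmod 1,$$

so the left side is flat. As $B$ is even, Lemma A.1(2) shows that $B^{k-l}A_l$ is an integer. Also

$$d(k^2-l^2)-(k-l)=(k-l)(dk+dl-1)\ge dk .$$

Each of these terms is therefore an integer multiple of $B^{dk}$.

*The terms $l>k$.* Here $l^2-l-k^2\ge l-k$, so the $l$-th term lies in $[0,B^{-(l-k)}]$. These terms sum to at most $1/(B-1)\le\frac13$.

Take $a$ to be the sum of the terms with $l\le k$. Then $D_k(a)=B^{-k}(z_0,\dots,z_{d-1})$, and both claims follow. ∎

### A.2 The outer function

Let $K$ be a nonempty compact metric space and let $t:K\to[0,\frac12]^d$ be continuous. Call $f:K\to\mathbb R$ *admissible* if it is continuous and $t(x)=t(x')$ implies $f(x)=f(x')$. For continuous $g:\mathbb R\to\mathbb R$, the function

$$Sg(x)=\sum_{q=0}^{2d}g\big(\Phi_q(t(x))\big)$$

is admissible.

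**Proposition A.3.** *Every admissible $f$ equals $S\psi$ for some continuous $\psi$ with $\|\psi\|\le2\|f\|$.*

*Proof.* Put $\theta=1-\frac1{2N}$. We claim that for every admissible $r$ there is a continuous $g$ with

$$\|g\|\le\|r\|/N,\qquad\|r-Sg\|\le\theta\|r\|.\tag{5}$$

We may assume $\|r\|=1$. The pairs $(x,x')$ with $|r(x)-r(x')|\ge\frac1{2N}$ form a compact set on which $t(x)\ne t(x')$. So for some large $k$,

$$|t(x)-t(x')|_\infty\le2B^{-k}\quad\Longrightarrow\quad|r(x)-r(x')|<\tfrac1{2N}.\tag{6}$$

For each integer $a$, choose $x^a\in K$ minimizing $|t(x^a)-D_k(a)|_\infty$. Set $g(y)=r(x^a)/N$ when $B^{dk^2}y\in[a,a+\frac13]$, and interpolate linearly between these intervals. Then $\|g\|\le1/N$, and

$$r(x)-Sg(x)=\frac1N\sum_{q=0}^{2d}\Big[r(x)-Ng\big(\Phi_q(t(x))\big)\Big].$$

Every bracket has absolute value at most $2$. By Lemma A.2, all but at most $d$ of them equal $r(x)-r(x^a)$ for some $a$ with $|D_k(a)-t(x)|_\infty\le B^{-k}$. For these, the choice of $x^a$ gives $|t(x^a)-t(x)|_\infty\le2B^{-k}$, so (6) applies. Hence

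$$|r(x)-Sg(x)|\le\frac{2d}N+\frac1{2N}=\theta,$$

which proves (5).

Starting from $r_0=f$, let $g_i$ be given by (5) for $r_i$, and put $r_{i+1}=r_i-Sg_i$. Then $\|r_i\|\le\theta^i\|f\|$. The series $\psi=\sum_{i\ge0}g_i$ converges uniformly, $S\psi=f$, and $\|\psi\|\le\|f\|/(N(1-\theta))=2\|f\|$. ∎

### A.3 Mapping invariant features

*Proof of Theorem 4.1.* Let $t(x)\in[0,\frac12]^{mn}$ have coordinates

$$t_{(i-1)n+j-1}(x)=\frac{\langle x_i,x_j\rangle+R}{4R},\qquad i\le m,\ j\le n.$$

The right side of (4) is then $S\psi(x)$.

(a) Suppose $x,x'\in K$ and $t(x)=t(x')$. Define a linear map $Q$ by $Qx_j=x'_j$ for $j\le n$. It preserves the form on a basis, so $Q\in G$. For all $i\le m$ and $j\le n$,

$$\langle Qx_i,x_j'\rangle=\langle Qx_i,Qx_j\rangle=\langle x_i,x_j\rangle=\langle x'_i,x'_j\rangle .$$

Since $x'_1,\dots,x'_n$ span and the form is nondegenerate, $Qx=x'$. Thus $f(x)=f(x')$, so $f$ is admissible and Proposition A.3 applies.

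(b) Give the set of all functions $\psi:\mathbb R\to[-2\|f\|,2\|f\|]$ the product topology, which is compact by Tychonoff's theorem. For each $x\in\Omega$, identity (4) at $x$ defines a closed subset. Part (a), applied to finite sets $K$, shows that any finitely many of these subsets have a common point. Hence all of them do. ∎

The passage from continuous to bounded functions in (b) is known for KST, where it is usually made by duality [16, 7].

## B Other invariant and equivariant forms

*Proof of Corollary 4.3.* Rescale the listed features affinely into $[0,\frac12]$, and take $d=m^2$ for (v1) and $d=mn$ for (v2). By Proposition A.3, it suffices to show that $f(x)=f(x')$ when $x$ and $x'$ have the same features.

**(v1)** Here $x$ and $x'$ have the same Gram matrix $\Gamma$. Suppose first that the form is nondegenerate on both spans, as it always is in the Euclidean case. Then $\sum a_ix_i=0$ exactly when $\Gamma a=0$, and likewise for $x'$. So $x_i\mapsto x_i'$ defines an isometry between the spans. Their orthogonal complements have the same signature by Sylvester's law of inertia. The isometry therefore extends to an element of $G$, and $f(x)=f(x')$.

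In the Lorentz case we reduce to this situation by continuity, as in [17]. Suppose the span $V$ of $x$ is degenerate. Minkowski space has no totally null plane, so $V\cap V^\perp$ is a line $\mathbb Rv$, and $V=W\oplus\mathbb Rv$ with $W$ nondegenerate. Choose a null vector $v'\in W^\perp$ with $\langle v,v'\rangle=1$. For $s>0$, the map that sends $v\mapsto sv$ and $v'\mapsto v'/s$ and fixes $\{v,v'\}^\perp$ pointwise lies in $G$. As $s\to0$, it moves $x$ to its projection onto $W$ along $v$. This projection spans $W$ and has the same Gram matrix and the same value of $f$ as $x$. Treat $x'$ in the same way.

**(v2)** The features determine $\langle y_l,y_j\rangle=\sum_i\alpha_{li}\langle x_i,y_j\rangle$. Hence $Qy_j=y_j'$ defines an element of $G$, and $\langle Qx_i,y_j'\rangle=\langle x_i,y_j\rangle=\langle x_i',y_j'\rangle$ gives $Qx=x'$. In particular, the additional inputs $\langle y_l,y_j\rangle$ used in [1] are not needed. ∎

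**Equivariance.** Let $F:K\to\mathbb R^n$ be continuous and equivariant, with $K\subset\Omega$ compact. Expand $F(x)=\sum_{l=1}^nf_l(x)x_l$ in the basis $x_1,\dots,x_n$. The coefficients $f_l$ are continuous by Cramer's rule and invariant by uniqueness of the expansion. Theorem 4.1(a) applies to each of them.
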